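\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xcolor}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\rc}{$\varrho$\xspace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\begin{center}
{\huge \bf Coloring Trees in the Sleeping Model}

\vspace{8mm}
Claude. Autonomous unpublished manuscript

\vspace{8mm}
\begin{minipage}{13.5cm}
\begin{center}\textbf{Abstract}\end{center}
We give a randomized algorithm that 3-colors any $n$-node tree with high probability in $\polylog n$ rounds of the sleeping \local model, where each node is awake in only $O(\log\log n\cdot(\log\log\log n)^2)$ rounds. For constant degree, $O(\log\log n)$ awake rounds suffice. The best previous bound we know of is $O(\log n)$. Thus the exponential saving over rake-and-compress, known from Massively Parallel Computation, is available without all-to-all communication if one counts awake rounds. At $O(\log R)$ times the general awake cost, every node of a tree can learn its whole $R$-hop neighborhood, which also yields the exact rake-and-compress decomposition.

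\smallskip
On trees of arbitrary degree, randomness is necessary for this saving. Coloring them with any constant number of colors takes $\Omega(\sqrt{\log n/\log\log n})$ awake rounds deterministically, and $\Omega(\sqrt{\log\log n/\log\log\log n})$ awake rounds with failure probability at most $1/n$. Both lower bounds are unconditional and allow any number of rounds in total.
\end{minipage}
\end{center}

\vspace{6mm}
\section{Introduction}

Many distributed algorithms on trees begin with the rake-and-compress process of Miller and Reif \cite{MR}, which peels off leaves and long paths until nothing is left. The process takes $O(\log n)$ steps and leads to a 3-coloring. In the \local model, no constant number of colors can be achieved asymptotically faster \cite{Linial}. In the Massively Parallel Computation (\mpc) model, Latypov and Uitto \cite{LU} carried out a version of the process deterministically in $O(\log^2\log n)$ rounds. Their speedup comes from graph exponentiation, in which distant nodes talk to each other directly.

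If messages must follow the edges of the tree, the logarithmic running time is unavoidable. However, each node is removed in just one peeling step, and it spends the earlier steps waiting. This suggests the following question.

\begin{quote}
\emph{Can the nodes sleep through almost all of the peeling? That is, does the exponential saving of \mpc survive without all-to-all communication, if a node pays only for the rounds in which it takes part?}
\end{quote}

The difficulty is that a node does not know when its turn will come, and nobody can wake it up. We show that the answer is yes for randomized algorithms, and no for deterministic algorithms on trees of arbitrary degree.

\subsection{The Sleeping Model}

We use the sleeping model of Chatterjee, Gmyr and Pandurangan \cite{CGP} in its \local version, so message sizes and local computation are unbounded. The network is the input graph. Each node knows $n$, its degree and its unique ID from $\{1,\dots,\poly(n)\}$. In a randomized algorithm, it also has private random bits.

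Rounds are synchronous, and all nodes are awake in the first one. An awake node sends messages to its neighbors and receives the messages of its awake neighbors. It then either terminates or chooses the next round in which it will be awake. Messages sent to a sleeping node are lost. The \emph{awake complexity} is the largest number of rounds in which any one node is awake. The \emph{round complexity} counts all rounds.

Our algorithms are correct \emph{with high probability} (w.h.p.), by which we mean with probability $1-n^{-\omega(1)}$. Their complexity bounds hold in every execution, since a node that is about to exceed a bound can stop.

\subsection{Related Works}

In low-space \mpc, Ghaffari, Grunau and Jin \cite{GGJ} 4-color trees in $O(\log\log n)$ randomized rounds. The deterministic 3-coloring algorithm of \cite{LU} was improved to $O(\log\log n)$ rounds by Grunau et al.\ \cite{GLMPU}. All of these algorithms communicate between non-adjacent nodes, as in the graph exponentiation of Lenzen and Wattenhofer \cite{LW}.

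In the sleeping model, Barenboim and Maimon \cite{BM} solve every decidable problem with awake complexity $O(\log n)$. Better bounds are known for problems that can be solved greedily in any order. Maximal independent set (MIS) and $(\Delta+1)$-coloring, where $\Delta$ is the maximum degree, have randomized awake complexity $O(\log\log n)$ \cite{DMP,DFRZ}. Their deterministic awake complexity is $O(\log\Delta+\log^* n)$ \cite{BM} and $O(\sqrt{\log n}\log^* n)$ \cite{BFOR}. Coloring a tree with a constant number of colors is not such a problem, and we are not aware of an earlier $o(\log n)$ bound for it. If one averages over the nodes, 3-coloring bounded-degree trees is known to be much cheaper \cite{BBKOS}. Our concern is the nodes that are peeled last.

Lower bounds of $\Omega(\log n)$ awake rounds are known for global tasks such as broadcast and minimum spanning tree \cite{CDHHLP,BM,AMP}; see \cite{DPR} for further energy lower bounds. Lower bounds for the \local model do not carry over directly, since a suitable schedule moves information arbitrarily far with $O(1)$ awake rounds per node.

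\subsection{Preliminaries and Notations}

The input is a tree $T$, and all our algorithms also work on forests. Logarithms are binary, $n$ is sufficiently large, and
\[
L=\lceil\log n\rceil+1 .
\]
Subroutines are run on auxiliary forests with at most $n$ nodes, or $2n$ where stated, and $n$ always refers to the original input. Each subroutine lasts a number of rounds known in advance, so subroutines can be concatenated. Their failure probabilities are combined by a union bound without further comment.

An \emph{arc} of a forest $G$ is an ordered pair $e=(u,v)$ of adjacent nodes, with \emph{tail} $u$ and \emph{head} $v$. The \emph{side} of $e$ is the component of $u$ in $G-uv$. The \emph{predecessors} of $e$ are the arcs $(w,u)$ with $w\ne v$. Let $P^0(e)=\{e\}$, and let $P^{j+1}(e)$ consist of the predecessors of the arcs in $P^j(e)$. The arcs in $P^j(e)$ have distinct tails, all at distance $j$ from $u$. Their sides are disjoint and lie in the side of $e$.

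A \emph{cluster} is a connected set of nodes. Clusters can act as single nodes, as shown in \cite{BM} and \cite[Lemma 7]{BFOR}. We need the following form of this fact.

\begin{lemma}[Contraction]\label{lem:contract}
Let a forest be partitioned into clusters of diameter at most $\rho$, where every node knows $\rho$ and its own cluster. An algorithm on the forest obtained by contracting the clusters can be simulated with a factor $O(1)$ in awake complexity and a factor $O(\rho+1)$ in round complexity.
\end{lemma}

\begin{proof}
Root each cluster at its smallest ID, and let all its nodes store its state. When the cluster sleeps, so do its nodes. When it is awake, its nodes first spend one round exchanging messages with other clusters. The received messages are then passed to the root, and the new state is passed back, one level per round. Each node is needed in at most four of these $2\rho$ rounds.
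\end{proof}

\subsection{Orientations and Decompositions}

A \emph{$k$-orientation} directs every edge so that all out-degrees are at most $k$. In a forest with a given bipartition $(A,B)$, an \emph{$(a,b)$-orientation} has out-degree at most $a$ on $A$ and at most $b$ on $B$. An edge \emph{leaves} a node set $S$ if it is directed from a node in $S$ to a node outside $S$.

The \emph{split} of an oriented forest $F$ has two nodes $v^+\in A$ and $v^-\in B$ for every node $v$, and an undirected edge $u^+v^-$ for every edge directed from $u$ to $v$. It is a forest, because a cycle in it would give a closed trail in $F$. Node $v$ simulates both of its copies. An $(a,b)$-orientation of the split induces a new $(a+b)$-orientation of $F$.

\begin{lemma}\label{lem:stars}
Given a $k$-orientation of a forest, one can deterministically compute a proper $3^k$-coloring and a partition of the edges into $3k$ star forests in $O(\log^* n)$ rounds.
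\end{lemma}

\begin{proof}
Every node numbers its outgoing edges. The edges with number $j$ form a rooted forest $F_j$, and rooted forests can be 3-colored in $O(\log^* n)$ rounds \cite{GPS}. The product of these $k$ colorings is proper. The edges of $F_j$ that point to a node of a given color form a star forest.
\end{proof}

Fix a constant $l$. A \emph{peeling step} removes all nodes of degree at most one, and all nodes on paths that consist of at least $l$ nodes of degree two. Every forest is empty after $O(\log n)$ such steps \cite{CP}. The nodes removed in step $i$ form layer $i$. Borrowing the name from \cite{LU}, we call this partition the \emph{exact \rc decomposition}. The layer of a node is determined by its $O(\log n)$-hop neighborhood.

\section{Our Contributions and Roadmap}

We prove three results in the sleeping \local model.

\fcolorbox{black}{black!2}{\begin{minipage}{0.97\textwidth}
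\textbf{Coloring.} A randomized algorithm 3-colors trees w.h.p.\ in $\polylog n$ rounds, with awake complexity $O(\log\log n\cdot(\log\log\log n)^2)$. For constant degree, the awake complexity is $O(\log\log n)$. (Theorems \ref{thm:const} and \ref{thm:general})

\medskip
\textbf{Exponentiation.} On trees, all nodes can learn their $R$-hop neighborhoods w.h.p.\ with awake complexity $O(\log R\cdot\log\log n\cdot(\log\log\log n)^2)$. Taking $R=O(\log n)$ gives the exact \rc decomposition. (Theorems \ref{thm:expo} and \ref{thm:decomp})

\medskip
\textbf{Lower bounds.} Coloring trees of arbitrary degree with $O(1)$ colors requires awake complexity $\Omega(\sqrt{\log n/\log\log n})$ deterministically, and $\Omega(\sqrt{\log\log n/\log\log\log n})$ with failure probability at most $1/n$. (Theorem \ref{thm:lower})
\end{minipage}}

The awake complexity of 3-coloring trees is therefore $(\log\log n)^{\Theta(1)}$ with randomness and $(\log n)^{\Theta(1)}$ without it. In both cases the exponent lies between $1/2-o(1)$ and $1+o(1)$, and we do not determine it. The constants in our algorithms are very large, and we make no attempt to optimize them.

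The main tool is \emph{sampled peeling}. Each step of a peeling process is evaluated only by a fresh random sample of the nodes, which reports to the next sample. All other nodes catch up at the end. Using a fresh sample in every step is an idea from sparsification in \mpc \cite{GU,GLM}. Here the additional problem is to deliver the reports. When degrees are small, samples are far apart and must talk through relays that cannot be awake often. We let the samples meet halfway. A relay then serves only samples within distance $r$, while a sample hears from distance $2r$. The gap between the sizes of these two balls lets us reduce degrees polynomially.

Section \ref{sec:const} develops this tool for small degrees and gives the constant-degree algorithm. Section \ref{sec:general} removes the degree bound and derives graph exponentiation. Section \ref{sec:lower} proves the lower bounds and does not use the algorithms.

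\section{Constant-Degree Algorithm}\label{sec:const}

The algorithm has an orientation stage and a coloring stage. The coloring stage needs orientations of contracted forests, whose degrees exceed that of the input. For this reason, the orientation stage must reach an out-degree $k_0$ that does not depend on the degree.

\begin{theorem}\label{thm:const}
For every constant $\Delta$, a randomized algorithm 3-colors trees of maximum degree at most $\Delta$ w.h.p., with awake complexity $O(\log\log n)$ in $\polylog n$ rounds.
\end{theorem}

\begin{proof}
For any constant $\Delta'$, directing edges by ID gives a $\Delta'$-orientation of a forest of maximum degree $\Delta'$. Lemma \ref{lem:boost} improves this to a $k_0$-orientation with awake complexity $O(\log\log n)$. Now apply Lemma \ref{lem:color}.
\end{proof}

\subsection{Sampled Peeling}

\begin{lemma}\label{lem:sample}
Let $G$ be a forest with at most $2n$ nodes and a given bipartition $(A,B)$. Suppose that the degrees are at most $x$ on $A$ and at most $y$ on $B$, where $x,y\ge1$ and $2\le xy\le L^{13}$. Let $a,b$ be positive integers with $ab\ge(xy)^{0.6}$. Then one can compute w.h.p.
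\begin{itemize}
\item a set of \emph{leftover} edges whose components have $\polylog n$ nodes, and
\item an $(a,b)$-orientation of all other edges,
\end{itemize}
with awake complexity $O(\log\log n/\log(xy))$ in $\polylog n$ rounds.
\end{lemma}

Let $r$ be the smallest positive even integer for which $W=(xy)^{r/2}$ is at least $L^{40}$. Then $W\le L^{53}$ and $r=O(\log\log n/\log(xy))$. At most $(xy)^{\lceil j/2\rceil}$ nodes lie at distance exactly $j$ from a given node. Hence, for every integer $i\ge1$, a ball of radius $ir$ has at most $4W^i$ nodes.

Every node joins each of the samples $S_0,\dots,S_{L-1}$ independently with probability $W^{-1.1}$. We say that step $t$ \emph{touches} $v$ if $S_t$ has a node within distance $r$ of $v$ in $G$. Let $G_t$ be the forest induced by the nodes that are touched by fewer than $80$ of the steps $0,\dots,t-1$. Thus $G=G_0\supseteq\dots\supseteq G_L$. The nodes outside $G_L$ are \emph{tired}, and the leftover edges are the edges with a tired endpoint.

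For every arc $e$ of $G$, set $\alpha_0(e)=1$. For $t=0,\dots,L-1$, let
\[
X_t(e)=\{f\in P^{2r}(e): \alpha_t(f)=1 \text{ and the path between the tails of $f$ and $e$ lies in } G_t\}.
\]
Set $\alpha_{t+1}(e)=1$ if at least two arcs of $X_t(e)$ have their tails in $S_t$, and $\alpha_{t+1}(e)=0$ otherwise. By induction, the side of an arc with $\alpha_t(e)=1$ has at least $2^t$ nodes. Sides have fewer than $2n\le2^L$ nodes, so $\alpha_L(e)=0$. We can therefore define the \emph{label}
\[
\ell(e)=\min\{t:\alpha_t(e)=0\}\in\{1,\dots,L\}.
\]
The labels are computed as follows.

\begin{enumerate}
\item All nodes are awake for $r$ rounds and learn which steps touch them.
\item For $t=0,\dots,L-2$, there is a block of $2r$ rounds. The nodes of $G_t$ that are touched by step $t$ or $t+1$ are awake during this block and forward everything they know.
\item All nodes are awake for $2r$ rounds and forward everything they know.
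\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We check by induction that, once the blocks before block $t$ are over, every node of $S_t$ knows $\alpha_t$ on the arcs of which it is the tail. Consider a path of length $2r$ in $G_t$ from a node of $S_t$ to a node of $S_{t+1}$. Each of its nodes is within distance $r$ of an endpoint, so the whole path is awake in block $t$. Hence every node of $S_{t+1}$ in $G_t$ receives what it needs to compute $\alpha_{t+1}$. A node outside $G_t$ knows that these values are $0$. After Step 3, every node can compute all values $\alpha_t$ of its arcs, and thus their labels.

If a node is awake in block $t$, then $t$ or $t+1$ is among the first $80$ steps that touch it. So it is awake in at most $160$ blocks. The awake complexity is $O(r)$, and the round complexity is $O(rL)$. Claims \ref{cl:labels} and \ref{cl:refine} turn the labels into the required orientation of $G_L$, and Claim \ref{cl:shatter} bounds the leftover components.
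\end{proof}

\begin{claim}\label{cl:labels}
W.h.p., the following holds in the forest $G_L$. For every arc $e$, fewer than $W^{1.2}$ arcs $f\in P^{2r}(e)$ satisfy $\ell(f)\ge\ell(e)$.
\end{claim}

\begin{proof}
Fix an arc $e$ of $G$ and a step $t$. The set $X_t(e)$ is determined by $S_0,\dots,S_{t-1}$, and we condition on these samples. If $|X_t(e)|\ge W^{1.2}$, then the number of its arcs with tail in $S_t$ is binomial with mean at least $W^{0.1}\ge L^4$. This number is at least two w.h.p. So w.h.p., for all $e$ and $t$, the equality $\alpha_{t+1}(e)=0$ implies $|X_t(e)|<W^{1.2}$.

Now let $e$ be an arc of $G_L$ with $\ell(e)=t+1$. Every arc $f$ counted in the claim has $\alpha_t(f)=1$, and its path to $e$ lies in $G_L\subseteq G_t$. Hence $f\in X_t(e)$.
\end{proof}

\begin{claim}\label{cl:refine}
Given labels as in Claim \ref{cl:labels}, an $(a,b)$-orientation of $G_L$ can be computed in $O(r)$ rounds.
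\end{claim}

\begin{proof}
We work in $G_L$. Put $s=2r$, and let $d(v)=a$ on $A$ and $d(v)=b$ on $B$. Set $\beta_0=\ell$. For an arc $e$ with tail $v$ and for $1\le j\le s$, let $\beta_j(e)$ be the $d(v)$-th largest of the values $\beta_{j-1}(f)$ over the predecessors $f$ of $e$, counted with multiplicity. If there are fewer than $d(v)$ predecessors, let $\beta_j(e)=0$. These values are computed in $s$ rounds.

If $\beta_j(e)\ge\theta\ge1$, then at least $d(v)$ predecessors have $\beta_{j-1}\ge\theta$. Applying this $s$ times shows that, if $\beta_s(e)\ge\ell(e)$, then at least $(ab)^r\ge W^{1.2}$ arcs of $P^s(e)$ have label at least $\ell(e)$. This is impossible, so $\beta_s(e)\le\beta_0(e)-1$. Define
\[
\pi(e)=\min_{0\le j<s}\bigl(s\beta_j(e)+j\bigr).
\]
Since $s\beta_0(e)\ge s\beta_s(e)+s$, there is an index $j\in\{1,\dots,s\}$ with $\pi(e)\ge s\beta_j(e)+j$. Fewer than $d(v)$ predecessors $f$ have $\beta_{j-1}(f)>\beta_j(e)$. Every other predecessor satisfies
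\[
\pi(f)\le s\beta_{j-1}(f)+j-1<\pi(e).
\]
Thus fewer than $d(v)$ predecessors of $e$ have $\pi(f)\ge\pi(e)$.

Direct an edge from $v$ to $w$ if $\pi(w,v)>\pi(v,w)$, and break ties by ID. Let $w_1,\dots,w_m$ be the out-neighbors of $v$, numbered so that $\pi(v,w_1)$ is smallest. For $i\ge2$, the arc $(w_i,v)$ is a predecessor of $(v,w_1)$, and $\pi(w_i,v)\ge\pi(v,w_i)\ge\pi(v,w_1)$. Hence $m-1<d(v)$.
\end{proof}

\begin{claim}\label{cl:shatter}
W.h.p., every component of the leftover edges has at most $4W^3L$ nodes.
\end{claim}

\begin{proof}
This is a standard shattering argument \cite{BEPS}. The steps touch a given node independently, each with probability at most $4W^{-0.1}$. Since $4L\le W^{0.05}$, the node is tired with probability at most $(4LW^{-0.1})^{80}\le W^{-4}$. These events are independent for nodes at pairwise distance more than $2r$.

Let $C$ be a leftover component. Any two tired nodes of $C$ are linked by a sequence of tired nodes of $C$ with consecutive distances at most two. Start with a set $U$ that contains one tired node of $C$. If some tired node of $C$ is at distance more than $2r$ from $U$, then there is one at distance $2r+1$ or $2r+2\le3r$, and we add it to $U$. When this process ends, all of $C$ is within distance $3r$ of $U$, so $|C|\le4W^3|U|$.

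If $|U|\ge L$, then the first $L$ nodes of $U$ form a connected set in the power graph $G^{3r}$, which has maximum degree at most $4W^3$. There are at most $2n(16W^3)^L$ connected sets of this size. The probability that one of them consists of tired nodes at pairwise distance more than $2r$ is at most $2n(16/W)^L=n^{-\omega(1)}$.
\end{proof}

\subsection{Orientation Stage}

Two applications of sampled peeling reduce the maximum degree polynomially, at the price of $O(1)$ outgoing edges per node.

\begin{lemma}\label{lem:degree}
Let $4\le D\le4L^6$. An $O(\log\log D)$-orientation of a forest of maximum degree at most $D$ can be computed w.h.p.\ with awake complexity $O(\log\log n)$ in $\polylog n$ rounds. The hidden constants are absolute.
\end{lemma}

\begin{proof}
We maintain a forest $F_i$ of undecided edges, with maximum degree at most $D_i$. Here $F_0$ is the given forest, $D_0=D$ and $D_{i+1}=D_i^{0.98}$. While $D_i>8^{50}$, we perform the following phase, setting aside all leftover edges.

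\begin{enumerate}
\item Direct $F_i$ by ID. Apply Lemma \ref{lem:sample} to its split, with $x=y=D_i$ and $a=b=\lceil D_i^{0.6}\rceil$. This gives a $4D_i^{0.6}$-orientation of the edges that are not left over.
\item Apply Lemma \ref{lem:sample} to the split of this new orientation, with $x=4D_i^{0.6}$, $y=D_i$, $a=1$ and $b=\lceil(xy)^{0.6}\rceil\le4D_i^{0.96}$.
\item The edges now directed from $A$ to $B$ keep their direction for good. The edges directed from $B$ to $A$ form $F_{i+1}$.
\end{enumerate}

A node $v$ has at most $x$ edges of $F_{i+1}$ at $v^+$ and at most $b$ at $v^-$. Its degree is thus at most $8D_i^{0.96}\le D_{i+1}$. There are $O(\log\log D)$ phases, and each gives a node at most one outgoing edge. Their awake complexities $O(\log\log n/\log D_i)$ form a geometric series with sum $O(\log\log n)$. The last forest has constant degree and is directed by ID.

Each phase also produces two leftover forests with components of size $\polylog n$. We orient such a forest as in \cite{BE}. In each round, the nodes of degree at most two direct their remaining edges outwards, with ties broken by ID, and are removed. This removes at least half of every component, so it takes $O(\log\log n)$ rounds. We treat all leftover forests simultaneously at the end, with every node awake. Each of them adds at most two outgoing edges to each of the two copies of a node.
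\end{proof}

Next, we use an orientation algorithm to improve its own output.

\begin{lemma}\label{lem:boost}
There is an absolute constant $k_0$ with the following property. Let $k\le L$ be a positive integer. Suppose that forests of maximum degree at most $\Delta$ can be $k$-oriented w.h.p.\ with awake complexity $\tau\ge\log\log n$ in $\polylog n$ rounds. Then they can be $k_0$-oriented w.h.p.\ with awake complexity $k^2\tau$ in $\polylog n$ rounds.
\end{lemma}

\begin{proof}
Compute a $k$-orientation, and then repeat the following $k-1$ times.
\begin{enumerate}
\item Every node $u$ that still has at least two outgoing edges picks two of them, say to $v$ and $w$, and creates a virtual edge $vw$.
\item Compute a $k$-orientation of the virtual graph.
\item If the virtual edge of $u$ is directed from $v$ to $w$, then $u$ \emph{drops} its edge to $v$. Otherwise it drops its edge to $w$.
\end{enumerate}
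The virtual edges stand for edge-disjoint paths of a forest. So they form a forest, and its maximum degree is at most $\Delta$. We simulate a virtual round by three real rounds. In the first two, $u$ relays the messages between $v$ and $w$. In the third, $v$ and $w$ tell $u$ when they will next be awake. Each node attends its own virtual rounds and those of at most two other nodes, so one repetition has awake complexity $O(\tau)$.

In the end, each node keeps at most one outgoing edge. It has dropped at most $k-1$ edges, and at most $k(k-1)$ dropped edges point to it. The dropped edges therefore form a forest of maximum degree less than $k^2$, which we orient by Lemma \ref{lem:degree}. Altogether, for $k\ge4$, we obtain an $O(\log\log k)$-orientation algorithm with awake complexity $O(k\tau)$.

Choose $k_0\ge4$ so that, for all $k>k_0$, the new out-degree is at most $k^{1/4}$ and the new awake complexity is at most $k^{3/2}\tau$. Apply this transformation repeatedly until the out-degree is at most $k_0$. The awake complexity grows by a factor of at most
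\[
k^{\frac32\left(1+\frac14+\frac1{16}+\cdots\right)}=k^2 .
\]
The same calculation bounds the round complexity, if we first raise the initial round bound to at least that of Lemma \ref{lem:degree}.
\end{proof}

\subsection{Coloring Stage}

By Lemma \ref{lem:stars}, we can already color with a large constant number of colors. To reach three colors, we average many orientations into one in which few edges leave any connected set. Fix the absolute constants $q=3k_0$ and $K=2(k_0+1)$, and an integer $h$ with $(1-1/q)^h\le1/(6K)$.

Throughout this subsection, $T$ is a forest of maximum degree at most $\Delta$. We assume that forests of maximum degree at most $\Delta^{2^h}$ can be $k_0$-oriented w.h.p.\ with awake complexity $\tau\ge\log\log n$ in $\polylog n$ rounds.

\begin{lemma}\label{lem:thin}
With awake complexity $O(\tau)$ and in $\polylog n$ rounds, one can compute w.h.p.\ an orientation of $T$ in which at most $K+|S|/6$ edges leave any connected node set $S$.
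\end{lemma}

\begin{proof}
We define a contracted forest $T_w$ for every word $w$ of length at most $h$ over $\{1,\dots,q\}$. The empty word gives $T$. Given $T_w$, compute a $k_0$-orientation of it, and partition its edges into $q$ star forests by Lemma \ref{lem:stars}. If $w$ has length less than $h$, let $T_{wj}$ be obtained by contracting the $j$-th star forest. A contraction of stars at most squares the maximum degree. There are constantly many words, and all clusters have constant diameter. By Lemma \ref{lem:contract}, the total awake complexity is $O(\tau)$.

For a word $w$ of length $h$, extend the orientation of $T_w$ to an orientation $O_w$ of $T$ by directing the edges inside each cluster towards its smallest ID. A connected subset of one cluster is left by at most one edge of that cluster and by at most $k_0$ other edges. If $s_w$ edges inside $S$ are uncontracted in $T_w$, then $S$ is the union of $1+s_w$ such subsets. So at most $(k_0+1)(1+s_w)$ edges leave $S$ in $O_w$.

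Each edge of a forest $T_w$ belongs to exactly one of its $q$ star forests. Hence each edge of $T$ remains uncontracted for exactly a $(1-1/q)^h$ fraction of the words of length $h$. The average of $s_w$ is thus at most $|S|/(6K)$.

Give each edge a direction that it has in at least half of the orientations $O_w$. The number of edges that leave $S$ is then at most twice its average over the $O_w$. This is at most $2(k_0+1)(1+|S|/(6K))=K+|S|/6$.
\end{proof}

\begin{lemma}\label{lem:color}
With awake complexity $O(\tau)$ and in $\polylog n$ rounds, one can compute w.h.p.\ an independent set $I$ of $T$, and a pointer from each node outside $I$ to a neighbor, such that
\begin{itemize}
\item[(i)] every node reaches $I$ by following at most two pointers, and
\item[(ii)] every path with more than $6K$ nodes contains a node of $I$ and an edge used by a pointer.
\end{itemize}
A 3-coloring of $T$ follows in $O(1)$ further rounds.
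\end{lemma}

\begin{proof}
Take the orientation of Lemma \ref{lem:thin}. Its out-degree is at most $K$, so Lemma \ref{lem:stars} gives a proper $3^K$-coloring. We build a semi-kernel in the sense of Chv\'atal and Lov\'asz \cite{CL} by two greedy passes, which take $O(1)$ rounds.
\begin{enumerate}
\item In increasing order of color, a node joins $J$ if it has no out-neighbor in $J$ so far. Otherwise it points to such an out-neighbor.
\item In decreasing order of color, a node of $J$ joins $I$ if it has no out-neighbor in $I$ so far. Otherwise it points to such an out-neighbor.
\end{enumerate}
Every edge inside $J$ is directed towards the larger color, so $I$ is independent. Property (i) holds by construction.

Let $S$ be the node set of a path, with $|S|\ge2$. Suppose first that $S$ avoids $I$. Starting from any node of $S$, the pointers leave $S$ within two steps. A given leaving edge is reached in this way only from its endpoint in $S$ and from that endpoint's neighbors on the path. So at least $|S|/3$ edges leave $S$.

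Suppose instead that no edge of the path is used by a pointer. Then the pointer of every node of $S\setminus I$ leaves $S$, and there are at least $\lfloor|S|/2\rfloor\ge|S|/3$ such nodes. In both cases $|S|/3\le K+|S|/6$, that is, $|S|\le6K$. This proves (ii).

Give color 3 to $I$. The components of $T-I$ have diameter less than $6K$, so they can be colored with colors 1 and 2 in $O(1)$ rounds.
\end{proof}

\section{General Algorithm}\label{sec:general}

To handle all trees, it remains to reduce arbitrary degrees to polylogarithmic ones. This turns out to cost only $O(1)$ awake rounds.

\begin{theorem}\label{thm:general}
A randomized algorithm 3-colors trees of arbitrary degree w.h.p., with awake complexity $O(\log\log n\cdot(\log\log\log n)^2)$ in $\polylog n$ rounds.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:color} with the orientation algorithm of Lemma \ref{lem:orient}.
\end{proof}

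\subsection{Orientation Stage}

We use a version of sampled peeling in which each relay serves a single sample. No node gets tired, and no edge is left over.

\begin{lemma}\label{lem:top}
Let $G$ be a forest with at most $2n$ nodes and a given bipartition $(A,B)$, and let the degrees on $A$ be at most a positive integer $x$. A $(1,xL^3)$-orientation of $G$ can be computed w.h.p.\ with awake complexity $O(1)$ in $O(\log n)$ rounds.
\end{lemma}

\begin{proof}
Ignore isolated nodes. Every node of $B$ picks a uniformly random \emph{slot} in $\{0,\dots,L-1\}$. Every node of $A$ picks a uniformly random neighbor as its \emph{leader}. An arc $(u,w)$ with $u\in B$ is \emph{$t$-marked} if $u$ has slot $t$ and is the leader of $w$.

For arcs $e$ with tail in $B$, set $\alpha_0(e)=1$ and
\[
X_t(e)=\{f\in P^2(e):\alpha_t(f)=1\}.
\]
Let $\alpha_{t+1}(e)=1$ if at least two arcs of $X_t(e)$ are $t$-marked, and $\alpha_{t+1}(e)=0$ otherwise. As before, $\alpha_t(e)=1$ forces a side with at least $2^t$ nodes. So $\ell(e)=\min\{t:\alpha_t(e)=0\}$ lies in $\{1,\dots,L\}$. The algorithm is as follows.

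\begin{enumerate}
\item All nodes announce their choices to their neighbors.
\item For $t=0,\dots,L-1$, there is a block of two rounds. In the first, each node $u$ with slot $t$ sends $\alpha_t(u,w)$ to the nodes $w$ that it leads. In the second, these nodes forward the value to their neighbors, and the nodes with slot $t+1$ listen.
\item All nodes wake up, and the nodes of $A$ repeat their messages. Each node of $B$ computes the labels of its arcs and announces them.
\item Each $w\in A$ directs outwards its edge to one neighbor $u$ that maximizes $\ell(u,w)$. All other edges at $w$ are directed towards $w$.
\end{enumerate}

In block $t$, a node with slot $t+1$ receives all the values that define its $\alpha_{t+1}$. So the algorithm is well defined, and every node is awake $O(1)$ times.

Fix a step $t$ and an arc $e$ with tail $v\in B$. The value $\alpha_t(f)$ depends only on the choices in the side of $f$, excluding the tail of $f$. Hence $X_t(e)$ depends only on the choices of nodes at distance at least three from $v$. Condition on these choices. If the arcs of $X_t(e)$ have at least $xL^3$ distinct heads, select one arc per head. The selected arcs are node-disjoint, so they are $t$-marked independently, each with probability at least $1/(xL)$. The expected number of marked ones is at least $L^2$. Thus w.h.p., for all $e$ and $t$, if $\alpha_{t+1}(e)=0$ then $X_t(e)$ has fewer than $xL^3$ distinct heads.

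Let $w_1,\dots,w_m$ be the out-neighbors of $v\in B$. Number them so that $e=(v,w_1)$ has the smallest label, say $\ell(e)=t+1$. For $i\ge2$, node $w_i$ chose a neighbor $u_i\ne v$ with $\ell(u_i,w_i)\ge\ell(v,w_i)\ge t+1$. Hence $(u_i,w_i)\in X_t(e)$, and so $m-1<xL^3$.
\end{proof}

\begin{lemma}\label{lem:orient}
Forests of arbitrary degree can be $k_0$-oriented w.h.p.\ with awake complexity $O(\log\log n\cdot(\log\log\log n)^2)$ in $\polylog n$ rounds.
\end{lemma}

\begin{proof}
Subdivide every edge, let $A$ be the set of new nodes, and apply Lemma \ref{lem:top} with $x=2$. The leader of a new node is drawn by the endpoint with the smaller ID, and the leader then simulates the new node. Apart from the $O(1)$ rounds in which everybody is awake, the new node acts only in the block of its leader's slot. So the awake complexity is still $O(1)$. Every new node has an incoming half-edge, and we direct the original edge away from the endpoint of that half. This gives a $2L^3$-orientation.

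Apply Lemma \ref{lem:top} again, now to the split of this orientation, with $x=2L^3$. The edges directed from $A$ to $B$ give each original node at most one outgoing edge. The other edges form a forest of maximum degree at most $2L^3+2L^6\le4L^6$, which we orient by Lemma \ref{lem:degree}. We obtain an $O(\log\log\log n)$-orientation algorithm for all forests, with awake complexity $O(\log\log n)$. Lemma \ref{lem:boost} finishes the proof.
\end{proof}

\subsection{Graph Exponentiation and Decomposition}

Contracting the pointers of Lemma \ref{lem:color} shortens all long paths at once. This takes the place of an exponentiation step in \mpc.

\begin{theorem}\label{thm:expo}
Let $2\le R\le n$. A randomized algorithm lets all nodes of a tree learn their $R$-hop neighborhoods, including IDs and inputs, w.h.p. It has awake complexity $O(\log R\cdot\log\log n\cdot(\log\log\log n)^2)$ and takes $\poly(R,\log n)$ rounds.
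\end{theorem}

\begin{proof}
Start with singleton clusters. In each phase, run Lemma \ref{lem:color} on the contracted forest, using Lemma \ref{lem:orient} for the orientations, and merge the clusters along the pointers. By property (i), each new cluster has diameter at most four in the contracted forest. So all its nodes learn it in $O(1)$ simulated rounds. The next phase can then apply Lemma \ref{lem:contract} directly to $T$, and the constant overheads of different phases do not multiply. After $i$ phases, clusters have diameter less than $5^i$ in $T$.

By property (ii), a path of length $m\ge6K$ in the contracted forest loses at least $\lfloor m/(6K)\rfloor\ge m/(12K)$ edges in one phase. After $O(\log R)$ phases, any two nodes at distance at most $R$ in $T$ therefore lie in clusters at distance less than $6K$. The clusters now forward everything they know for $6K$ simulated rounds. All cluster diameters are $\poly(R)$, so both complexity bounds follow from Lemma \ref{lem:contract}.
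\end{proof}

Consequently, every $R$-round \local algorithm on trees can be simulated within these bounds. If the algorithm is randomized, its random bits are drawn first and treated as inputs.

\begin{theorem}\label{thm:decomp}
For every constant $l$, the exact \rc decomposition of a tree can be computed w.h.p.\ with awake complexity $O((\log\log n\cdot\log\log\log n)^2)$ in $\polylog n$ rounds.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:expo} with $R=O(\log n)$.
\end{proof}

\subsection{MIS and Maximal Matching}

As in \cite{LU}, two further problems are solved along the way. For MIS, this does not improve on \cite{DMP}.

\begin{theorem}\label{thm:mm}
An MIS and a maximal matching of a tree can be computed w.h.p.\ within the bounds of Theorem \ref{thm:general}, and within those of Theorem \ref{thm:const} for constant degree.
\end{theorem}

\begin{proof}
For an MIS, process the three color classes greedily. For a matching, take a $k_0$-orientation and process the $3k_0$ star forests of Lemma \ref{lem:stars} one by one. In each star, an unmatched center is matched to an unmatched leaf if there is one. Afterwards, every edge of the star has a matched endpoint.
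\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $c\ge2$, and consider $c$-coloring $n$-node trees of arbitrary degree with IDs $1,\dots,n$. Regardless of round complexity, the awake complexity is
\[
\Omega\left(\frac1c\sqrt{\frac{\log n}{\log\log n}}\right)
\qquad\text{and}\qquad
\Omega\left(\frac1c\sqrt{\frac{\log\log n}{\log\log\log n}}\right)
\]
for deterministic algorithms and for randomized algorithms with failure probability at most $1/n$, respectively.
\end{theorem}

For $N\le n$, let $\mathcal T(n,N)$ be the following family of trees on the node set $\{1,\dots,n\}$. Take a tree on a subset of $\{1,\dots,N\}$, and attach to one of its nodes a path through all remaining IDs in increasing order. In all graphs of this section, the ports of a node are ordered by the IDs of its neighbors.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The deterministic bound is Lemma \ref{lem:lower} with $N=n$. For the randomized bound, we fix the random bits in the manner of Chang, Kopelowitz and Pettie \cite{CKP}. Let $N=\lfloor\sqrt{\log n}\rfloor$. By Cayley's formula, $|\mathcal T(n,N)|\le(2N)^N<n$. So some assignment of random strings to the IDs makes the algorithm succeed on the whole family. Apply Lemma \ref{lem:lower} to the resulting deterministic algorithm.
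\end{proof}

\begin{lemma}\label{lem:lower}
If a deterministic algorithm $c$-colors every tree in $\mathcal T(n,N)$ with awake complexity at most $\tau$, then $(c\tau)^2\log(c\tau)=\Omega(\log N)$.
\end{lemma}

We run the algorithm on a graph of large girth and large chromatic number, as Linial \cite{Linial} did in the \local model, and as Brandt, Grunau and Rozho\v{n} \cite{BGR} did for probe complexity. A sleeping algorithm might detect the cycles by passing messages along long paths. To prevent this, we cut edges between nodes that wake up at about the same time, and hide each cut behind small trees. Few cuts are needed because small sets span few edges.

For the integer $\tau\ge1$, set
\[
\varepsilon=\frac1{40c^2\tau},\qquad m=\frac\tau\varepsilon=40c^2\tau^2,\qquad d=\frac6{\varepsilon^2},\qquad g=4m+3 .
\]
It suffices to prove $d^g>N$. We assume $d^g\le N$ and construct a tree of the family on which the algorithm fails. Let $H$ be the graph of Claim \ref{cl:graph} below.

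\paragraph*{Imitations.} The \emph{state} of a node consists of its ID, its degree, its awake rounds so far, and the messages it received on each port in these rounds. The state determines either the final color of the node, or its next awake round and the messages it will send then. We extend the algorithm arbitrarily to states that never occur on $\mathcal T(n,N)$, so that every node terminates with a color after at most $\tau$ awake rounds. It can now be run, with the same value of $n$, on graphs with cycles and repeated IDs.

Let $(u,v)$ be an ordered pair of adjacent nodes of $H$, and let $i\le2m+1$. Write $B_i(u,v)$ for the ball of radius $i$ around $u$ in $H-uv$. Since $H$ has girth greater than $g$, this ball is a tree, and it is disjoint from $B_i(v,u)$. A \emph{$(u,v)$-tree of depth at most $i$} is a copy of a subtree of $B_i(u,v)$ that contains $u$. It keeps its IDs and is rooted at the copy of $u$.

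\begin{definition}[Imitation]
Consider the execution on a graph $\Gamma$ that contains the edge $uv$. Let $C$ be a rooted tree whose root has one additional port, in the place of $v$. Run the algorithm on $C$, and send to this port exactly the messages that $v$ sends to $u$ in $\Gamma$. We say that $C$ \emph{imitates $(u,v)$ until round $t$} if its root has the same state as $u$ initially and after each of the rounds $1,\dots,t$.
\end{definition}

Suppose that we have imitations of $(u,v)$ and $(v,u)$ until round $t$. To \emph{cut} the edge $uv$, delete it, attach the root of the first imitation to $v$, and attach the root of the second to $u$. The next two facts follow by induction on the rounds.
\begin{itemize}
\item[(a)] Cutting any set of edges, with imitations until round $t$, does not change the state of any existing node up to round $t$.
\item[(b)] If the roots of the two imitations are instead joined to each other, then they have the states of $u$ and $v$ up to round $t$.
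\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
We construct graphs $\Gamma_0,\Gamma_1,\dots$ and rounds $t_0<t_1<\cdots$. Each $\Gamma_j$ is obtained from $H$ by cutting edges, and the uncut edges of $H$ are called \emph{live}. We maintain two invariants.
\begin{itemize}
\item For every cut edge $uv$, the tree attached to $v$ is a $(u,v)$-tree of depth at most $2j+1$, and symmetrically at $u$.
\item For both directions $(u,v)$ of every live edge, some $(u,v)$-tree of depth at most $2j+1$ imitates $(u,v)$ in $\Gamma_j$ until round $t_j$.
\end{itemize}
Initially, $\Gamma_0=H$, $t_0=0$, and the imitations are the stars $B_1(u,v)$.

\emph{One epoch.} If at most $\varepsilon N$ nodes of $H$ are still running after round $t_j$, we stop. Otherwise, consider the next awake round of each running node of $H$. Let $t_{j+1}$ be the first round by which more than $\varepsilon N$ of them will have woken up. Let $Z$ be the set of those that wake up strictly before $t_{j+1}$. Then $|Z|\le\varepsilon N$. We obtain $\Gamma_{j+1}$ by cutting all live edges inside $Z$, of which there are at most $6N$. By (a), the states up to round $t_j$ are unchanged. Hence so are the next awake rounds, and the imitations remain valid.

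In $\Gamma_{j+1}$, each of the intervals $(t_0,t_1],\dots,(t_j,t_{j+1}]$ contains awake rounds of more than $\varepsilon N$ nodes of $H$. These nodes have at most $\tau N$ awake rounds in total. So $j+1<m$. In particular, the process stops, and all depths stay at most $2m+1$.

\emph{Restoring the second invariant.} To \emph{grow} the imitations, we build a new tree for each direction $(u,v)$ of a live edge. Take a copy of $u$, and attach one subtree for every neighbor $w\ne v$ of $u$ in $H$. If $wu$ is live, this subtree is the current imitation of $(w,u)$. If $wu$ is cut, it is a copy of the tree attached to $u$ in place of $w$. Growing increases the depth bound by one.

By induction on the rounds, the new root has the state of $u$ for as long as the subtrees at live edges send it the same messages as the nodes they replace. Indeed, the subtrees at cut edges are exact copies and receive the same messages as their originals. In particular, the new trees are imitations for at least as long as the old ones.

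After growing once, they are imitations until round $t_{j+1}-1$. If $u\notin Z$, then neither $u$ nor its copy is awake in rounds $t_j+1,\dots,t_{j+1}-1$. If $u\in Z$, then all live neighbors of $u$ lie outside $Z$. They are silent in these rounds, and so are the roots of their old imitations, which had the same states after round $t_j$.

After growing a second time, we have imitations until round $t_{j+1}$, since the messages of that round are determined by the states after round $t_{j+1}-1$. The depth is at most $2j+3$, as required.

\emph{The failing tree.} Suppose that the process stops with $\Gamma_J$. At least $(1-\varepsilon)N\ge N/2$ nodes of $H$ have terminated by round $t_J$. Some set of at least $N/(2c)$ of them has the same color. This set spans at least $(6m+1)N$ edges of $H$, and at most $6mN$ edges were cut. So it spans at least $N$ live edges, and hence a live cycle.

Let $uv$ be an edge of this cycle, and join the imitations of $(u,v)$ and $(v,u)$. The result is a subtree of $H$, so its IDs are distinct and at most $N$. By (b), the two roots terminate with the same color.

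It remains to pad this tree to $n$ nodes. All edges of the cycle were live throughout. Following the cycle for $2J$ steps from $u$, away from $v$, we therefore find one of the initial stars inside the imitation of $(u,v)$. This star has a leaf, namely the next node of the cycle. Attach to this leaf the path through all unused IDs. The modified star is still an imitation until round $0$. The argument for growing uses nothing about the subtrees at live edges except that they are imitations. So the padded tree still imitates $(u,v)$ until round $t_J$. By (b), we obtain a tree in $\mathcal T(n,N)$ with a monochromatic edge, a contradiction.
\end{proof}

\begin{claim}\label{cl:graph}
If $d^g\le N$, then there is a graph $H$ on $\{1,\dots,N\}$ of girth greater than $g$ such that
\begin{itemize}
\item every set of at most $\varepsilon N$ nodes spans at most $6N$ edges, and
\item every set of at least $N/(2c)$ nodes spans at least $(6m+1)N$ edges.
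\end{itemize}
\end{claim}

\begin{proof}
We follow Erd\H{o}s \cite{Erdos}. Include each possible edge independently with probability $d/N$. A set of the first kind spans at most $\varepsilon^2dN/2=3N$ edges in expectation. By a Chernoff bound, it spans more than $6N$ edges with probability at most $e^{-N}$. A set of the second kind spans at least $dN/(10c^2)=24mN$ edges in expectation. It spans fewer than $12mN$ edges with probability at most $e^{-3mN}\le e^{-N}$. The probability that any set deviates in these ways is at most $2^Ne^{-N}<1/3$.

The expected number of cycles of length at most $g$ is at most $\sum_{i=3}^g d^i/(2i)\le d^g/3\le N/3$. With probability at least $2/3$, there are at most $N$ of them. Fix a graph with all these properties, and delete one edge from each short cycle. Sets of the second kind still span at least $(12m-1)N\ge(6m+1)N$ edges.
\end{proof}

\begin{remark}
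Consider any layering in which every node has at most two neighbors in its own or higher layers. It gives a 2-orientation, and hence a 9-coloring in $O(\log^* n)$ rounds by Lemma \ref{lem:stars}. So both bounds of Theorem \ref{thm:lower}, with $c=9$, also hold for computing such a layering, whatever the number of layers. In particular, the bounds of Theorems \ref{thm:general}, \ref{thm:expo} and \ref{thm:decomp} cannot be achieved deterministically.
\end{remark}

\end{document}
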